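# Momentum Makes Unpredictable Progress After Logarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benning and Döring proved that any fixed number of steps of a gradient span algorithm on an isotropic Gaussian random function becomes deterministic as the dimension $N$ grows. We show that this cannot be extended beyond order $\log N$ steps. The counterexample is heavy-ball momentum on the squared exponential kernel, with hyperparameters that do not depend on $N$. For a critical learning rate in the first step, runs follow one cost curve for order $\log N$ steps and then split. With probability tending to $1/2$ a run settles and its gradients become small. With probability tending to $1/2$ it wanders for polynomially many steps, with gradient norm close to one. We also show that a small multiple of $\log N$ steps is predictable on this kernel for all algorithms with bounded Lipschitz prefactors, so the order is sharp.

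## 1 Introduction

Training a large model twice with the same hyperparameters usually produces nearly the same cost curve twice. Benning and Döring (2026) explain this **predictable progress** by modelling the cost as an isotropic Gaussian random function $f$ on $\mathbb R^N$. For a gradient span algorithm with iterates $X_0,X_1,\dots$ and every fixed $n$, they prove that $f(X_n)$ and $\|\nabla f(X_n)\|^2$ converge to deterministic numbers as $N\to\infty$. They deduce that different initializations make the same progress and that halting times are deterministic.

Their outlook (item A2) asks whether $n$ may grow with $N$. They consider this likely, because in their simulations on the squared exponential kernel the variance between runs does not grow with $n$. They also suggest that large times might be handled by showing that the iterates get trapped near a local minimum.

We determine how far such an extension can go, on the kernel of their simulations.

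> **There is a momentum method with fixed hyperparameters whose progress is predictable for order $\log N$ steps, after which a fair coin decides whether the run settles down or keeps wandering.**

More precisely, Theorem 5 locates the split at about $t_N=\log N/(2\kappa\eta^2)$, where $\eta$ is a small learning rate and $\kappa\approx0.108$. For every tolerance $\epsilon<1/3$, half of the runs reach $\|\nabla f\|^2\le\epsilon$ near time $t_N$. The other half do not reach it within $N^{1/11}$ steps. The cost curves separate by an absolute constant.

Unpredictability would be easy to arrange with a ridge in the mean of $f$, or with an adaptive learning rate that magnifies fluctuations. Here the function is centered, stationary and isotropic, and the learning rates are fixed in advance. The instability comes from a competition between friction and the heating caused by discrete steps. The critical hyperparameter is the boundary between settling and wandering, which a search for the largest workable learning rate would approach.

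**Related work.** Predictable halting times for random quadratics were proved by Paquette et al. (2023). Long time horizons have mostly been studied for iterations with a Gaussian matrix. Rush and Venkataramanan (2018) justify state evolution for $o(\log N/\log\log N)$ steps, and Li and Wei (2022) reach polynomially many steps in spiked models. The closest limitations are those of Reeves (2025) and Celentano et al. (2025), who observe that a logarithmic horizon cannot be improved for general first order iterations. These concern the size of the approximation error in the matrix setting. We treat a standard optimizer on an isotropic landscape, follow it past the breakdown, and identify the outcomes and their probabilities.

Ben Arous et al. (2022) find random outcomes for online stochastic gradient descent. There the unstable variables are correlations with planted directions, which our model does not have.

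Without their error terms, our equations (9) and (10) are mean-field equations of the type of Cugliandolo and Kurchan (1993). Sarao Mannelli and Urbani (2021) derived such equations heuristically for momentum on spin glasses. Our small learning rate regime resembles the weak coupling limit of Kesten and Papanicolaou (1980), and Kong and Tao (2020) show that long steps on a rough function can act as noise. We use the conditioning technique of Bolthausen (2014) in the adapted coordinates of Benning and Döring. We also use modified energies from numerical analysis (Hairer et al., 2006), applied to optimization by França et al. (2021).

**Organisation of the article.** Section 2 states the results and Section 3 explains the mechanism. Section 4 contains a sketch and then the proof. The appendices supply derivative bounds, the matching positive result and two deterministic lemmas.

## 2 Setting and main results

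### 2.1 The optimization algorithms

We write $g_n=\nabla f(X_n)$.

**Definition 1 (Regular gradient span algorithm).** Consider iterates

$$X_n=X_0+\sum_{j<n}h_{nj}\,g_j,\qquad h_{n,n-1}\neq0, \tag{1}$$

where the $h_{nj}$ are functions, not depending on $N$, of the information $I=(f(X_i),\langle g_i,g_j\rangle:i,j<n)$. The algorithm is *regular* if for some $H$ and all $n$,

$$|h_{nj}|\le H,\qquad \sum_{j<n}|h_{nj}(I)-h_{nj}(I')|\le H\|I-I'\|_\infty .$$

**Definition 2 (Momentum).** For $\alpha,\eta>0$ and $\beta\in(0,1)$, let

$$X_{n+1}=X_n+V_n,\qquad V_0=-\alpha g_0,\qquad V_n=\beta V_{n-1}-\eta g_n\quad(n\ge1). \tag{2}$$

This is the heavy-ball method of Polyak (1964) with a separate learning rate for the first step. It is also the momentum method of PyTorch with learning rate $\alpha$ and dampening $1-\eta/\alpha$. Its prefactors are bounded constants, so it is regular.

### 2.2 The random function

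Throughout, $f$ is the centered Gaussian random function on $\mathbb R^N$ with

$$\operatorname{Cov}(f(x),f(y))=\tfrac1N k(x,y),\qquad k(x,y)=e^{-\|x-y\|^2/2}.$$

By stationarity we take $X_0=0$. We denote by $\mathfrak f_n$ and $\mathfrak g_n$ the limits in probability of $f(X_n)$ and $\|g_n\|^2$ for fixed $n$.

The letters $c,C$ denote positive absolute constants, and $C_\eta$ may depend on $\eta$. Their values may change from line to line. We first fix a small $\eta$ and then let $N\to\infty$. Put $n_*=\lfloor N^{1/11}\rfloor$.

### 2.3 Main result: a fair coin after logarithmically many steps

Define

$$Q(u)=\sum_{q\in\mathbb Z}(1-q^2u)e^{-q^2u/2},\qquad \gamma=\frac{Q(4)}8\approx0.0222,\qquad \kappa=Q'(4)-2\gamma\approx0.108. \tag{3}$$

We use the momentum $\beta=1-\gamma\eta^2$. For a sufficiently large absolute constant $C$, set

$$t_N=\frac{\log N}{2\kappa\eta^2},\qquad t_N^\pm=(1\pm C\sqrt\eta)\,t_N .$$

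We begin with the consequence that is simplest to state. It concerns the halting time $T_\epsilon=\inf\{n>0:\|g_n\|^2\le\epsilon\}$.

**Corollary 3 (Unpredictable halting times).** For every sufficiently small $\eta$ there is an $\alpha$, independent of $N$, such that for all $\epsilon\in(0,1/3)$,

$$\mathbb P\bigl(t_N^-\le T_\epsilon\le t_N^++C_\eta/\epsilon\bigr)\to\tfrac12,\qquad \mathbb P(T_\epsilon>n_*)\to\tfrac12 .$$

The two halves correspond to the following two fates.

**Definition 4 (Fates).** A run *wanders* if $\|g_n\|^2\ge1/3$ for all $n\le n_*$ and

$$|f(X_n)|+\bigl|\|g_n\|^2-1\bigr|\le C\eta\qquad\text{for }1/\eta\le n\le n_* .$$

A run *settles by time $t$* if

$$\sum_{t\le n\le n_*}\|g_n\|^2\le C_\eta\qquad\text{and}\qquad \min_{1/\eta\le n\le t}f(X_n)\le-c .$$

**Theorem 5 (Unpredictable progress).** The constants above can be chosen so that the following holds. For every sufficiently small $\eta$ there is an $\alpha_*=2+O(\sqrt\eta)$, independent of $N$, with these properties.

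1. **Predictable phase.** For $\alpha=\alpha_*$ we have $\mathfrak g_n\ge2/5$ for all $n$, and in probability
$$\max_{n\le t_N^-}\Bigl(|f(X_n)-\mathfrak f_n|+\bigl|\|g_n\|^2-\mathfrak g_n\bigr|\Bigr)\to0 .$$
2. **Fair coin.** For $\alpha=\alpha_*$,
$$\mathbb P(\text{the run wanders})\to\tfrac12,\qquad \mathbb P(\text{the run settles by time }t_N^+)\to\tfrac12 .$$
3. **Threshold.** Fix $\alpha$ with $0<|\alpha-\alpha_*|\le\sqrt\eta/20$. With probability tending to one, the run wanders if $\alpha>\alpha_*$ and settles by time $t_N^+$ if $\alpha<\alpha_*$.

*Proof of Corollary 3.* Take $\alpha=\alpha_*$. Part 1 gives $T_\epsilon>t_N^-$ with probability tending to one. A wandering run has $T_\epsilon>n_*$. A settling run has $\|g_n\|^2>\epsilon$ for at most $C_\eta/\epsilon$ indices in $[t_N^+,n_*]$. ∎

The agreement of different initializations on the same function also ends.

**Corollary 6 (Different progress over initializations).** For $\alpha=\alpha_*$ there are points $x_N\in\mathbb R^N$ such that the runs $X$ and $X'$ started at $x_N$ and $-x_N$ satisfy

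$$\liminf_{N\to\infty}\mathbb P\Bigl(\max_{n\le t_N^+}|f(X_n)-f(X_n')|\ge c/2\Bigr)\ge\tfrac12 .$$

*Proof.* For fixed $N$, a stationary Gaussian function whose covariance vanishes at infinity is mixing under translations. Choose $x_N$ so long that the joint probabilities of the fates are within $1/N$ of their products. Then, with probability tending to $1/2$, one run wanders and the other settles. ∎

Conversely, predictability cannot end earlier.

**Proposition 7 (Logarithmically many steps are predictable).** For every regular gradient span algorithm there is a $c_H>0$ such that, in probability,

$$\max_{n\le c_H\log N}\Bigl(|f(X_n)-\mathfrak f_n|+\bigl|\|g_n\|^2-\mathfrak g_n\bigr|\Bigr)\to0 .$$

This is a Gronwall estimate of the kind known for Gaussian matrices (Reeves, 2025). It is proved in Appendix A.

## 3 A discussion of heating and friction

The relevant variable is the squared speed $u_n=\|V_n\|^2$. The next paragraph is heuristic; Lemma 13 makes it precise.

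For small $\eta$ the path is locally almost straight. Gradients that are $q$ steps apart then have correlation about $e^{-q^2u/2}$. Their kicks increase $u$ by $\eta^2\sum_qe^{-q^2u/2}$ per step. The path also bends towards lower ground, which causes a drag of $\eta^2\sum_qq^2ue^{-q^2u/2}$. Friction removes a further $2\gamma\eta^2u$. Altogether,

$$u_n-u_{n-1}\approx\eta^2b(u_{n-1}),\qquad b(u)=Q(u)-2\gamma u. \tag{4}$$

With integrals in place of sums, kicks and drag would cancel. So $Q$ measures heating by discretization. It is exponentially small for short steps and tends to one for long steps. Friction therefore wins at low speed and loses at intermediate speed.

**Lemma 8 (Bistability).** We have $b(4)=0$ and $b'(4)=\kappa>0$. Moreover,

$$b(u)\le-cu(4-u)\text{ on }(0,4],\qquad b(u)\ge c(u-4)\text{ on }[4,7],\qquad b(u)\le-\tfrac1{10}\text{ on }[25,\infty).$$

*Proof.* Poisson summation gives

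$$\frac{Q(u)}u=8\pi^2\sqrt{2\pi}\sum_{j\ge1}j^2u^{-5/2}e^{-2\pi^2j^2/u}.$$

Every term has positive derivative for $u<4\pi^2/5$, and $4\pi^2/5>7$. Since $b(u)=u\,(Q(u)/u-Q(4)/4)$, all claims but the last follow. For $u\ge25$, formula (3) gives $Q(u)\le1$ and $2\gamma u\ge1.1$. ∎

## 4 Proof of Theorem 5

### 4.1 Sketch of the proof

Equation (4) suggests that fluctuations of size $N^{-1/2}$ around $u=4$ grow by a factor $1+\kappa\eta^2$ per step. But the error in (4) does not vanish as $N\to\infty$, so it is much larger than these fluctuations. We need three ideas.

**Idea 1: Positivity gives short memory.** We write each velocity as a combination of unit vectors that have positive inner products. The coefficients keep their sign. Hence velocities are positively correlated, the path never returns, and old gradients are forgotten exponentially fast.

**Idea 2: Compare two runs.** We choose $\alpha_*$ so that the limiting run stays near $u=4$ forever. For the difference between a random run and this limiting run, the error in (4) is proportional to the difference itself. A central limit theorem at a large fixed time then supplies a symmetric sign, which is preserved afterwards.

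**Idea 3: A modified energy handles low speed.** Our estimate for (4) stops being useful for very slow runs. There, (2) is a symplectic integrator with a small step, and friction dominates its energy error.

### 4.2 The gradient as noise plus memory

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. It has the orthonormal basis $y^ae^{-\|y\|^2/2}/\sqrt{a!}$, where $a$ ranges over multi-indices. Evaluation at $x$ is represented by $k_x=k(\cdot,x)$. The derivative at $x$ in direction $w$ is represented by $\partial_wk_x=\langle\cdot-x,w\rangle k_x$. We have

$$\begin{aligned}\langle\partial_wk_x,k_y\rangle_{\mathcal H}&=\langle y-x,w\rangle k(x,y),\\ \langle\partial_wk_x,\partial_{w'}k_y\rangle_{\mathcal H}&=\bigl(\langle w,w'\rangle-\langle w,x-y\rangle\langle w',x-y\rangle\bigr)k(x,y).\end{aligned} \tag{5}$$

We realize $f(x)=N^{-1/2}W(k_x)$ with a Gaussian white noise $W$ on $\mathcal H$.

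Let $v_0,v_1,\dots$ be the Gram–Schmidt basis of $g_0,g_1,\dots$, and let $E_n=\operatorname{span}(v_j:j<n)$. Let $\varphi_0,\varphi_1,\dots$ be the Gram–Schmidt basis of $k_{X_0},k_{X_1},\dots$ in $\mathcal H$. Put $\psi_j(y)=\langle y,v_j\rangle\varphi_j(y)$.

In this subsection we allow any rule that chooses $X_n\in E_n\setminus E_{n-1}$ for $n\ge1$. Its coordinates must be continuous functions, not depending on $N$, of the earlier function values and gradient coordinates.

**Lemma 9 (Conditional mean).** For $n<N$, the conditional mean of $f$ given the values and gradients at $X_0,\dots,X_n$ is

$$\hat f_n=\sum_{j\le n}\Bigl(\chi_j\psi_j+\sum_{i\le j}Y_{ji}e_{ji}\Bigr). \tag{6}$$

The functions $\psi_j,e_{ji}$ are orthonormal in $\mathcal H$. The variables $\chi_j>0$ and $Y_j\sim\mathcal N(0,I_{j+1}/N)$ are independent, and $N\chi_j^2$ is chi-squared with $N-j$ degrees of freedom.

The values and coordinates up to time $n$ are continuous functions of $(\chi_j,Y_j)_{j\le n}$ that do not depend on $N$. For momentum, they are jointly smooth in these variables and $\alpha$.

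*Proof.* The first $n$ evaluations reveal $W$ on

$$\mathcal S_n=\operatorname{span}\{k_{X_j},\partial_wk_{X_j}:j<n,\ w\in\mathbb R^N\}.$$

For $w\perp E_n$ and $j\le n$ we have $\partial_wk_{X_j}=\langle\cdot,w\rangle k_{X_j}$. By (5), the map $w\mapsto\langle\cdot,w\rangle\varphi_n$ is an isometry from $E_n^\perp$ into $\mathcal S_{n+1}$. Its range is orthogonal to $\mathcal S_n$ and to the $n+1$ functions

$$k_{X_n},\ \partial_{v_0}k_{X_n},\ \dots,\ \partial_{v_{n-1}}k_{X_n}.$$

Orthonormalize these functions against $\mathcal S_n$ to get $e_{n0},\dots,e_{nn}$. This is possible because polynomial multiples of Gaussians with distinct centers are linearly independent. Together with the range above, the $e_{ni}$ span $\mathcal S_{n+1}\ominus\mathcal S_n$.

All these functions are determined by the first $n$ evaluations. By induction, $W$ is therefore conditionally a white noise on $\mathcal S_n^\perp$. Define $Y_{ni}=N^{-1/2}W(e_{ni})$. Define $z_n\in E_n^\perp$ by $\langle z_n,w\rangle=N^{-1/2}W(\langle\cdot,w\rangle\varphi_n)$, and let $\chi_n=\|z_n\|$. The component of $g_n$ orthogonal to $E_n$ is $\varphi_n(X_n)z_n$, and $\varphi_n(X_n)>0$. Thus $z_n=\chi_nv_n$, which proves (6) and the claims about distributions.

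Finally, $f$ and $\hat f_n$ have the same value and gradient at $X_n$. The Gram–Schmidt coefficients involve only the products (5) with directions in $E_n$. These are smooth functions of the coordinates and do not depend on $N$. ∎

The construction makes sense for arbitrary values of $\chi_j>0$ and $Y_j$. We call the result an *orbit*. It is *exact* if all $\chi_j=1$ and all $Y_j=0$. By continuity, the exact orbit is the limit of the run as $N\to\infty$.

Define

$$F_n=\sum_{j\le n}\psi_j,\qquad \xi_n=\sum_{j\le n}\varphi_j(X_n)v_j,\qquad K_{nj}=k(X_n,X_j).$$

The isometry $\varphi_j\mapsto v_j$ maps $k_{X_n}$ to $\xi_n$. Hence the $\xi_j$ are linearly independent and $\langle\xi_n,\xi_j\rangle=K_{nj}$. Write $X_n=-\sum_{j<n}R_{nj}\xi_j$. The same isometry gives $\sum_j\langle X_n,v_j\rangle\varphi_j=-\sum_jR_{nj}k_{X_j}$. Therefore

$$F_n(X_n)=-\sum_{j<n}R_{nj}K_{nj},\qquad \nabla F_n(X_n)=\xi_n+\sum_{j<n}R_{nj}K_{nj}(X_n-X_j).$$

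With $V_i=X_{i+1}-X_i$ and the memory kernel $M_{ni}=\sum_{j\le i}R_{nj}K_{nj}$, we get for $n\ge1$

$$f(X_n)=-M_{n,n-1}+\varepsilon_n',\qquad g_n=\xi_n+\sum_{i<n}M_{ni}V_i+\varepsilon_n. \tag{7}$$

Here $\varepsilon_n'$ and $\varepsilon_n$ are the value and gradient of $\hat f_n-F_n$ at $X_n$. For $n\le n_*$,

$$|\varepsilon_n'|,\ \|\varepsilon_n\|\le\|\hat f_n-F_n\|_{\mathcal H}\le(n+1)^2\theta,\qquad \theta=\sum_{j\le n_*}\frac{|\chi_j-1|+\|Y_j\|}{(j+1)^2}. \tag{8}$$

Lemma 9 gives $\mathbb E\theta\le C/\sqrt N$. The next lemma is proved in Appendix A.

**Lemma 10 (Derivatives along the path).** There is an absolute constant $\Lambda$ that bounds the operator norms of the derivatives of orders $0,\dots,200$ of every $F_n$. With probability tending to one, the same bounds hold for $f$ on the unit balls around $X_0,\dots,X_{n_*}$.

For $z\ge1$, let $\Omega_z$ be the event that these bounds hold and $\theta\le z/\sqrt N$. Then $\liminf_N\mathbb P(\Omega_z)\ge1-C/z$.

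### 4.3 The path never returns

From now on the algorithm is (2). Write

$$V_m=-\sum_{j\le m}P_{mj}\xi_j,\qquad \varepsilon_m=\sum_{j\le m}\varepsilon_{mj}\xi_j,\qquad G_{ij}=\langle V_i,V_j\rangle .$$

Then $R_{mj}=\sum_{j\le i<m}P_{ij}$. Put $\eta_0=P_{00}=\sqrt{u_0}=\alpha\chi_0$, and $\eta_j=\eta$ for $j\ge1$. For $m\ge1$, equations (2) and (7) give $P_{mm}=\eta(1+\varepsilon_{mm})$ and

$$G_{mj}-G_{m-1,j}=-\gamma\eta^2G_{m-1,j}-\eta\sum_{i<m}M_{mi}G_{ij}+\eta\sum_{i\le j}P_{ji}K_{mi}-\eta\langle\varepsilon_m,V_j\rangle\quad(j\le m), \tag{9}$$

$$P_{mj}-P_{m-1,j}=-\gamma\eta^2P_{m-1,j}-\eta\sum_{j\le i<m}M_{mi}P_{ij}+\eta\varepsilon_{mj}\quad(j<m). \tag{10}$$

The next definition uses a large absolute constant $A\ge1$ and a small number $e_\eta>0$ depending only on $\eta$. Both are fixed in the proof of Lemma 12.

**Definition 11 (Admissible orbit).** Let $\delta\in[A\eta,1]$. An orbit is *$\delta$-admissible up to time $n\ge1$* if

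- $3\le u_0\le5$, and $\delta\le u_m\le30$ for all $m<n$;
- $u_m<3$ holds for at most $\eta^{-4}$ indices $m<n$, all larger than $1/\eta$;
- $(n+1)^3\max_{1\le m\le n}\|\varepsilon_m\|\le e_\eta$.

By (8), the last condition holds on $\Omega_z$ for all $n\le n_*$ once $N$ is large.

**Lemma 12 (Positivity and short memory).** Let the orbit be $\delta$-admissible up to time $n$. For a suitable absolute constant $C_1$, put

$$r=\sqrt\delta,\qquad \omega=\frac{\eta^{10}}{(n+1)^2},\qquad \tau_m=C_1(\eta^2r^{-3}+\eta e^{-m/2}),\qquad \pi_{mj}=\prod_{j<l\le m}(1-\tau_l).$$

Then $\pi_{mj}\ge1/2$ whenever $m-j\le L:=\lceil200/r\rceil$, and for $j\le m\le n$:

**(a)** $\eta_j\pi_{mj}-\omega\le P_{mj}\le\eta_j+\omega$, $\quad G_{mj}\ge\pi_{mj}u_j-\omega$, $\quad u_m\ge\pi_{mj}^2u_j-\omega$.

**(b)** $\|X_m-X_j\|^2\ge\sum_{j\le i<m}u_i-\eta^{10}$ and $K_{mj}\le Ce^{-50r(m-j)}$.

**(c)** For $m\ge1$, all $R_{mi}$ with $i<m$ are nonnegative, $\eta\sum_iM_{mi}\le\tau_m$, and $|G_{mj}-G_{m-1,j}|\le C\tau_m$. For $j<m$, also $|P_{mj}-P_{m-1,j}|\le C\tau_m\eta_j$.

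*Proof.* Since $\eta^2r^{-3}\le r/A^2$, any $L$ consecutive $\tau_l$ sum to at most $C_1(201/A^2+3\eta)$. After choosing $C_1$ in Step 2, we choose $A$ so that this is at most $1/2$ for small $\eta$. This proves the claim about $\pi_{mj}$. The constants $C$ in Steps 1 and 2 depend on neither $C_1$ nor $A$.

Define the Green function of the recursion by

$$\Gamma_{jj}=1,\qquad \Gamma_{mj}=\beta\Gamma_{m-1,j}-\eta\sum_{j\le i<m}M_{mi}\Gamma_{ij}.$$

We prove (a)–(c) by induction on $m$, together with

$$0<(1-\tau_m)\Gamma_{m-1,j}\le\Gamma_{mj}\le\Gamma_{m-1,j}\qquad(j<m). \tag{11}$$

The case $m=0$ is immediate.

*Step 1: Distances.* We have $\|X_m-X_j\|^2=\sum_{j\le i,l<m}G_{il}$. By (a) at earlier times, every term is at least $-\omega$. Keeping the diagonal gives the first bound in (b). Keeping the pairs with $l\le i<l+L$ gives

$$\|X_m-X_j\|^2\ge\frac L2\sum_{l=j}^{m-L}u_l-\eta^{10}\ge100r(m-j)-C,$$

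which is the second bound.

The middle expression is also at least $300(m-j-L-\eta^{-4})-1$. So squared distances between distinct points are at least $\eta/2$, and at least $100(m-j)$ when $m-j\ge C_\eta$. Lemma 18 in Appendix C now gives

$$\max_{j\le m}|a_j|\le C_\eta\Bigl\|\sum_{j\le m}a_j\xi_j\Bigr\|\qquad\text{for all real }a_j. \tag{12}$$

*Step 2: Memory.* By (a) at earlier times, $0\le R_{mj}\le2\eta_j(m-j)$. Hence $M_{mi}\ge0$, and (b) yields

$$\mu:=\eta\sum_{i<m}M_{mi}e^{r(m-i)/2}\le C\eta^2r^{-3}+C\eta\,m^2e^{rm/2}K_{m0}.$$

For $m\le1/\eta$, admissibility and (b) give $K_{m0}\le2e^{-3m/2}$. For $m>1/\eta$ we have $rm\ge\sqrt m$. In both cases,

$$m^2e^{rm/2}K_{m0}\le C(e^{-m/2}+\eta). \tag{13}$$

We can therefore fix $C_1$ so that $\gamma\eta^2+2\mu\le\tau_m$. By (11) at earlier times and the bound on $\pi$ over blocks of length $L$,

$$\Gamma_{ij}\le2e^{r(m-i)/2}\Gamma_{m-1,j}\qquad(j\le i<m).$$

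Inserting this into the definition of $\Gamma_{mj}$ proves (11).

*Step 3: Velocities.* Equations (2) and (7) give $\|V_m\|\le\sqrt{30}(1+\mu)+2\eta\le6$. By linearity,

$$V_m=\tilde V_m-\eta\sum_{1\le j\le m}\Gamma_{mj}\varepsilon_j,\qquad \tilde V_m=-\sum_{j\le m}\eta_j\Gamma_{mj}\xi_j .$$

Thus $\|V_m-\tilde V_m\|\le e_\eta/(n+1)^2$. For small enough $e_\eta$, (12) gives $|P_{mj}-\eta_j\Gamma_{mj}|\le\omega$. Together with (11), this proves all claims about $P$.

The coefficients of $-\tilde V_m$ are nonnegative and at least $\pi_{mj}$ times those of $-\tilde V_j$. Since all $\langle\xi_i,\xi_l\rangle$ are positive,

$$\langle\tilde V_m,\tilde V_j\rangle\ge\pi_{mj}\|\tilde V_j\|^2,\qquad \|\tilde V_m\|^2\ge\pi_{mj}^2\|\tilde V_j\|^2 .$$

The rest of (a) follows for small $e_\eta$. Finally, each term on the right of (9) is $O(\tau_m)$, by (b), (13) and the bound on $\mu$. ∎

If moreover $u_m\ge3.5$ for all $m<n$, then (b) gives $K_{mj}\le e^{-3|m-j|/2}$. Diagonal dominance then yields

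$$(K_{mj})_{m,j\le n}\succeq\tfrac25I,\qquad \|g_m\|\ge\sqrt{2/5}-\|\varepsilon_m\|\quad(m\le n). \tag{14}$$

The second bound holds because $g_m-\xi_m-\varepsilon_m$ lies in the span of $\xi_0,\dots,\xi_{m-1}$.

### 4.4 The evolution of the speed

Let $\ell=\lceil\eta^{-1/10}\rceil$ and $m\ge2\ell$. Add (9) for $j=m-1$ and $j=m$, and insert the definition of $M$. This gives

$$u_m-u_{m-1}=\eta^2\bigl(\Psi(G,P/\eta)+\mathrm{tail}_m\bigr)-\eta\langle\varepsilon_m,V_{m-1}+V_m\rangle. \tag{15}$$

Here, with the convention $p_{m-1,m}=0$,

$$\begin{aligned}\Psi(G,p)={}&-\gamma(G_{m-1,m-1}+G_{m-1,m})\\&+\sum_{j=m-\ell}^m\exp\Bigl(-\tfrac12\sum_{j\le i,l<m}G_{il}\Bigr)\Bigl[p_{m-1,j}+p_{mj}-\sum_{j\le i,l<m}p_{lj}(G_{i,m-1}+G_{im})\Bigr],\end{aligned}$$

and $\mathrm{tail}_m$ is the same sum over $j<m-\ell$. The function $\Psi$ depends only on entries in the window $[m-\ell,m]$. On constant arrays $G\equiv u$ and $p\equiv1$, it equals $b(u)$ with the series (3) truncated to $|q|\le\ell$.

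**Lemma 13 (Speed equation).** Let the orbit be $\eta^{1/20}$-admissible up to time $n$. Then $|u_m-u_0|\le C\eta$ for $m\le\min(n,1/\eta)$, and

$$|u_m-u_{m-1}-\eta^2b(u_{m-1})|\le C\eta^3\qquad(2\ell\le m\le n).$$

*Proof.* Up to time $\min(n,1/\eta)$ the orbit is $1$-admissible. Summing Lemma 12(c) with $\delta=1$ gives the first claim.

Now take $\delta=\eta^{1/20}$. In the window, $\tau_l\le C\eta^{1.9}$. So all entries of $(G,P/\eta)$ in the window are within $C\ell\eta^{1.9}$ of $(u_{m-1},1)$. In this neighborhood the entries of $G$ are positive, and $\Psi$ is $C\ell^5$-Lipschitz in the maximum norm. The resulting error is $C\ell^6\eta^{1.9}\le C\eta$.

Since $r\ell\ge\eta^{-3/40}$, Lemma 12(b) shows that $\mathrm{tail}_m$ is smaller than every power of $\eta$. The same holds for the truncation error in $Q$. ∎

**Lemma 14 (Critical orbit).** There is an $\alpha_*$ whose exact orbit has squared speeds $\bar u_m$ with $|\bar u_m-4|\le\sqrt\eta/3$ for all $m$.

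*Proof.* Consider the interval of $\alpha>0$ with $|\alpha^2-4|\le\sqrt\eta/2$. Let $\mathcal A_\pm$ consist of those $\alpha$ whose exact orbit satisfies, for some $m\ge2\ell$,

$$u_0,\dots,u_m\in(3,5)\qquad\text{and}\qquad \pm(u_m-4)>\sqrt\eta/4 .$$

Both sets are relatively open, by continuity. Each contains an endpoint of the interval, by the first claim of Lemma 13. They are disjoint: by Lemmas 8 and 13, such an orbit keeps moving away from $4$ until it leaves $(3,5)$.

By connectedness, some $\alpha_*$ lies in neither set. Since the increments of $u$ are small, its orbit satisfies $|\bar u_m-4|\le\sqrt\eta/4$ for all $m\ge2\ell$. Earlier values differ from $\bar u_{2\ell}$ by $O(\eta)$. ∎

### 4.5 Comparison with the critical orbit

Let $\Delta$ denote the difference between a scalar quantity of an orbit and the same quantity of the critical orbit. Put

$$d_m=u_m-\bar u_m,\qquad d_n^*=\max_{m<n}|d_m|,\qquad \mathcal E_n=\sum_{m=1}^n\|\varepsilon_m\|,\qquad \lambda=\kappa\eta^2 .$$

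In this subsection $\delta=1$, so $\tau_m=C_1(\eta^2+\eta e^{-m/2})$.

**Lemma 15 (Amplification).** Let an orbit be $1$-admissible up to time $n$, with $|u_m-4|\le\sqrt\eta$ for $m<n$. Then

**(a)** $|d_n|+|\Delta G_{n,n-1}|+|\Delta M_{n,n-1}|\le C(d_n^*+\mathcal E_n)$;

**(b)** $|d_n-d_{n-1}|\le C\tau_n(d_n^*+\mathcal E_n)+C\eta\|\varepsilon_n\|$;

**(c)** if $n\ge2\ell$,

$$|d_n-(1+\lambda)d_{n-1}|\le C\eta^{5/2}(d_n^*+\mathcal E_n)+C\eta\max_{n-\ell\le m\le n}\|\varepsilon_m\| .$$

*Proof.* Take the $\eta_j$ from the critical orbit and define

$$S=\max_{j\le m\le n}(1+\eta)^{j-m}\bigl(|\Delta G_{mj}|+|\Delta P_{mj}|/\eta_j\bigr).$$

With $q=m-j$ we have

$$\bigl|\Delta\|X_m-X_j\|^2\bigr|\le q^2(1+\eta)^qS,\qquad |\Delta R_{mj}|\le\eta_jq(1+\eta)^qS .$$

Both orbits satisfy $K_{mj}\le Ce^{-50q}$, so the mean value theorem gives $|\Delta K_{mj}|\le Ce^{-10q}S$. Consequently,

$$M_{mi}\le C(\eta+e^{-m})e^{-(m-i)},\qquad |\Delta M_{mi}|\le C(\eta+e^{-m})e^{-(m-i)}S .$$

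By (14), $|\varepsilon_{mj}|\le C\|\varepsilon_m\|$. Subtract (9) and (10) for the two orbits, and set $P_{m-1,m}=0$. For $j\le m$ and $1\le m\le n$ we obtain

$$\begin{aligned}|\Delta G_{mj}-\Delta G_{m-1,j}|&\le C\tau_m(1+\eta)^{m-j}S+C\eta\|\varepsilon_m\|,\\ |\Delta P_{mj}-\Delta P_{m-1,j}|/\eta_j&\le C\tau_m(1+\eta)^{m-j}S+C\|\varepsilon_m\|.\end{aligned} \tag{16}$$

Now sum over time. We use $\Delta G_{jj}=d_j$, $|\Delta P_{00}|\le|d_0|$ and $\sum_{l\le m}\tau_l(1+\eta)^{l-m}\le C\eta$. The result is

$$S\le2\max(d_n^*,|d_n|)+C\eta S+C\mathcal E_n .$$

The first line of (16), for $m=n$ and $j\in\{n-1,n\}$, gives $|d_n-d_{n-1}|\le C\tau_nS+C\eta\|\varepsilon_n\|$. Since $\tau_n\le C\eta$, we conclude that $S\le C(d_n^*+\mathcal E_n)$. This proves (a) and (b).

For (c), subtract (15) for the two orbits at $m=n$. The bounds above give $|\Delta\mathrm{tail}_n|\le Ce^{-\ell}S$.

On the convex set of arrays with $3\le G_{il}\le5$ and $0\le p_{lj}\le2$, the first two derivatives of $\Psi$ in the maximum norm are bounded by an absolute constant. Indeed, the term at lag $q$ contributes at most $C(1+q)^6e^{-3q^2/2}$. By Lemma 12, the windows of both orbits are within $C\sqrt\eta$ of the constant array $(4,1)$. Hence

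$$\Delta\Psi=D\Psi(4,1)[\Delta G,\Delta P/\eta]+O(\sqrt\eta\,S).$$

By (16), in the window $(\Delta G,\Delta P/\eta)$ differs from the constant array $(d_{n-1},0)$ by at most

$$C\ell\eta^2S+C\ell\max_{n-\ell\le m\le n}\|\varepsilon_m\| .$$

Finally, $D\Psi(4,1)[1,0]=b'(4)+O(\eta)=\kappa+O(\eta)$. Since $\eta\ell\le1$, claim (c) follows. ∎

### 4.6 The two fates

The following deterministic lemma is proved in Appendix B.

**Lemma 16 (Slow runs stay slow).** Suppose $f$ satisfies the bounds of Lemma 10, and $u_{m_0}\le\eta^{1/20}$ for some $m_0<n_*$. Then

$$\max_{m_0\le m\le n_*}u_m\le4\eta^{1/20},\qquad \sum_{m_0\le m<n_*}u_m\le\eta^{-2},\qquad \sum_{m_0<m\le n_*}\|g_m\|^2\le C_\eta .$$

Let $\sigma$ be the first time with $|u_\sigma-4|>\sqrt\eta$.

**Lemma 17 (The exit side decides).** On $\Omega_z$, for large $N$, suppose that $|u_0-4|\le\frac23\sqrt\eta$ and $\sigma\le n_*/2$. If $u_\sigma>4$, the run wanders. If $u_\sigma<4$, it settles by time $\sigma+3\eta^{-3}$.

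*Proof.* Lemma 13 gives $\sigma>1/\eta$.

*Case $u_\sigma>4$.* By Lemmas 8 and 13, $u$ increases on $[4+\sqrt\eta,7]$, decreases on $[25,26]$, and changes by $O(\eta^2)$ per step. By induction it stays in $[4+\sqrt\eta,26]$, and the orbit is $1$-admissible up to time $n_*$.

Now (14) gives $\|g_n\|^2\ge1/3$. For $n\ge1/\eta$, Lemma 12(c) gives $\sum_iM_{ni}\le C\eta$. Since $\|\xi_n\|=1$, the run wanders by (7).

*Case $u_\sigma<4$.* While $u\ge\eta^{1/20}$, Lemmas 8 and 13 show that $u$ decreases by at least $c\eta^{2.55}$ per step. So it falls below $\eta^{1/20}$ within $\eta^{-3}$ steps, during which admissibility is preserved. Lemma 16 then bounds the sum of the squared gradients.

It remains to find a low cost. Put $\delta=A\eta$ and let $n$ be the first time with $u_n<\delta$. The bound on $\sum u_m$ gives $n\le\sigma+3\eta^{-3}$. Hence the orbit is $\delta$-admissible up to time $n$. For $1\le q\le\delta^{-1/2}$, Lemma 12(a) gives

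$$u_{n-q}\le4(u_n+\omega)\le5\delta,\qquad R_{n,n-q}\ge q\eta/3 .$$

The first bound implies $K_{n,n-q}\ge e^{-5/2}$. All $R_{nj}$ are nonnegative, so (7) yields

$$-f(X_n)\ge\frac{e^{-5/2}\eta}3\sum_{q\le\delta^{-1/2}}q-|\varepsilon_n'|\ge\frac{c\eta}\delta=\frac cA .$$

This is an absolute constant. ∎

### 4.7 Conclusion of the proof

Put $\lambda_\pm=\lambda(1\pm C_2\sqrt\eta)$ for a large absolute constant $C_2$. For small $\eta$ we have $\lambda_->\lambda/2$.

*Step 1: Perturbations of the first step.* Consider an orbit as in Lemma 15 with $d_0\ne0$ and $\|\varepsilon_m\|\le C|d_0|e^{-m}$. Summing Lemma 15(b) gives $d_n=d_0(1+O(\eta))$ for $n\le2\ell$. By induction, Lemma 15(c) then gives

$$1+\lambda_-\le d_n/d_{n-1}\le1+\lambda_+\qquad(2\ell<n\le\sigma). \tag{17}$$

Indeed, the induction hypothesis implies $d_n^*+\mathcal E_n\le C|d_{n-1}|$, and the errors in the window are at most $\eta^2|d_{n-1}|$.

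Apply this to the exact orbit for an $\alpha$ as in part 3 of the theorem. Here $d_0=\alpha^2-\alpha_*^2$, there are no errors, and $|u_0-4|<\frac23\sqrt\eta$. By (17), $d_n$ keeps the sign of $\alpha-\alpha_*$ and the orbit exits after finitely many steps. The random run converges to this orbit at fixed times. Since $|\bar u_n-4|\le\sqrt\eta/3$, with probability tending to one the run exits no later and on the same side. Lemma 17 proves **part 3**.

*Step 2: A central limit theorem.* From now on $\alpha=\alpha_*$. Fix $m>2\ell$. By Lemma 9, $u_m$ is a smooth function of finitely many independent variables $\chi_j,Y_j$, and this function does not depend on $N$. Also $\sqrt N(\chi_j-1)\Rightarrow\mathcal N(0,1/2)$. The delta method gives

$$\sqrt N\,d_m\Rightarrow\mathcal N(0,s_m^2),\qquad s_m^2\ge\tfrac12\Bigl(\frac{\partial u_m}{\partial\chi_0}\Bigr)^2,$$

where the derivative is taken at the critical orbit.

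To bound it, perturb only $\chi_0$, so slightly that Lemma 15 applies up to time $m$. Then $d_0=\alpha_*^2(\chi_0^2-1)$ and $\varepsilon_n=(\chi_0-1)\nabla\psi_0(X_n)$. Moreover,

$$\|\nabla\psi_0(X_n)\|\le(1+\|X_n\|^2)K_{n0}\le Ce^{-n}.$$

So Step 1 applies up to time $m$. Letting $\chi_0\to1$ gives

$$s_m\ge(1+\lambda_-)^{m-2\ell}. \tag{18}$$

*Step 3: The random run.* Work on $\Omega_z$, with $n\le\min(\sigma,n_*)$. Put $\theta_N=z/\sqrt N$. Then $|d_0|\le C\theta_N$ and $\|\varepsilon_n\|\le(n+1)^2\theta_N$. Define the envelope

$$B_n=B(1+\lambda/2)^n\theta_N,$$

where $B\ge1$ depends only on $\eta$.

If $B$ is large, Lemma 15(b) gives $|d_n|<B_n$ for $n\le2\ell$. The errors grow polynomially and the envelope grows exponentially. So for large $B$, Lemma 15(c) gives

$$|d_n-(1+\lambda)d_{n-1}|\le C_2\sqrt\eta\,\lambda\max(d_n^*,B_{n-1})\qquad(n>2\ell). \tag{19}$$

By induction, (19) implies $|d_n|\le B\theta_N(1+\lambda_+)^n$. If the constant in $t_N^\pm$ is large enough, this bound tends to zero uniformly for $n\le t_N^-$. In particular $\sigma>t_N^-$. Now use Lemma 15(a), equation (7), and the identity

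$$\eta^2\|g_n\|^2=\beta^2u_{n-1}-2\beta G_{n,n-1}+u_n .$$

They give the convergence in **part 1**, since $z$ is arbitrary. The bound $\mathfrak g_n\ge2/5$ is (14) for the critical orbit.

*Step 4: The sign freezes.* Let $\nu$ be the first time with $|d_\nu|\ge B_\nu$. Then $|d_\nu|=\max(d^*_{\nu+1},B_\nu)$. By (19), this property persists, and $d_n/d_{n-1}\ge1+\lambda_-$ from time $\nu+1$ until the exit.

Suppose that $|d_m|\ge B_m$ at the fixed time $m$. Then $\nu\le m$, so $d_n$ has the sign of $d_m$ until the exit, and $|d_n|\ge N^{-1/2}(1+\lambda_-)^{n-m}$. Since $|d_n|\le1$ for $n\le\sigma$,

$$\sigma\le m+\frac{\log N}{2\log(1+\lambda_-)}\le t_N^+-3\eta^{-3}$$

for large $N$. The sign of $u_\sigma-4$ is that of $d_\sigma$, because $|\bar u_\sigma-4|\le\sqrt\eta/3$. By Lemma 17, the run wanders if $d_m\ge B_m$ and settles by time $t_N^+$ if $d_m\le-B_m$.

Let $Z$ be standard normal. By Step 2, the lower limit of the probability of each fate is at least

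$$\mathbb P\bigl(s_mZ\ge Bz(1+\lambda/2)^m\bigr)-C/z .$$

Let $m\to\infty$ and then $z\to\infty$. By (18) and $\lambda_->\lambda/2$, this bound tends to $1/2$. The two fates are disjoint for small $\eta$, so both probabilities converge to $1/2$. This proves **part 2**. ∎

## 5 Discussion and Outlook

Theorem 5 and Proposition 7 show that, for regular gradient span algorithms on the squared exponential kernel, the guaranteed horizon of predictability has order $\log N$. A longer horizon requires an additional stability assumption. A handover to a local minimum does not work in general either, since the critical orbit never has a small gradient.

The example has three limitations.

**L1. The hyperparameter is tuned.** The coin appears at $\alpha_*$, and for fixed nearby values the fate is predictable. We do not know whether a standard optimizer can lose predictability in logarithmic time on an open set of hyperparameters.

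**L2. The learning rate is small.** The constants were not optimized, and the proof gives no practical value of $\eta$.

**L3. Momentum is essential to the argument.** The speed is our unstable variable. The horizon of plain gradient descent with a constant learning rate may be longer.

We have also shown only that a settling run passes below the cost $-c$. Determining its final cost would require an analysis of the slow regime, where the memory is no longer short.

## Appendix A. Derivative bounds and the predictable phase

*Proof of Lemma 10.* We split $f=F_n+(\hat f_n-F_n)+(f-\hat f_n)$.

**First term.** The function $F_n$ extends to an entire function on $\mathbb C^N$. The explicit basis of $\mathcal H$ and Bessel's inequality give

$$\sum_i|\varphi_i(y)|^2\le e^{2\|\operatorname{Im}y\|^2}.$$

Split $y=y'+y''$ along the complexifications of $E_j$ and $E_j^\perp$. Let $\rho_j$ be the squared Hermitian norm of $y''$. For $i\le j$ we have $\varphi_i(y)=\varphi_i(y')e^{-y''\cdot y''/2}$, because $X_0,\dots,X_j\in E_j$. Therefore

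$$\sum_{i\le j}|\varphi_i(y)|^2\le e^{2\|\operatorname{Im}y\|^2-\rho_j}.$$

Group the indices into the sets $J_q=\{j\le n:q\le\rho_j<q+1\}$. The smallest index of $J_q$ gives $\sum_{j\in J_q}|y\cdot v_j|^2\le q+1$. The largest gives $\sum_{j\in J_q}|\varphi_j(y)|^2\le e^{2\|\operatorname{Im}y\|^2-q}$. By Cauchy–Schwarz,

$$|F_n(y)|\le e^{\|\operatorname{Im}y\|^2}\sum_{q\ge0}\sqrt{q+1}\,e^{-q/2}.$$

Cauchy's estimates on complex lines, followed by polarization, bound the derivatives of $F_n$ on $\mathbb R^N$ by absolute constants.

**Second term.** Its derivatives of order at most $200$ are bounded by $C\|\hat f_n-F_n\|_{\mathcal H}$. By (8), this tends to zero in probability, uniformly for $n\le n_*$.

**Third term.** For $j\le200$, consider the Gaussian process $D^jf(y)[w,\dots,w]$, with $y$ in a fixed unit ball and $\|w\|=1$. Its variance is at most $C/N$. Its increments have standard deviation at most $CN^{-1/2}(\|y-y'\|+\|w-w'\|)$. By the Sudakov–Fernique and Borell–TIS inequalities (Adler and Taylor, 2007, Chapter 2), its absolute supremum is at most $C$ with probability at least $1-Ce^{-N}$.

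Given the first $n+1$ evaluations, $f-\hat f_n$ is centered Gaussian. Adding a suitable independent centered Gaussian function gives it the unconditional law of $f$. By Anderson's (1955) inequality, such an addition cannot increase the probability of a symmetric convex set. So the same bound holds for $f-\hat f_n$ on the unit ball around $X_n$. A union bound over $n\le n_*$ finishes the proof. ∎

*Proof of Proposition 7.* Apply Section 4.2 to an auxiliary rule. It chooses $X_n'$ to have, in its own Gram–Schmidt basis, the deterministic coordinates of the exact orbit of the given algorithm. The vectors $\bar g_n=\nabla F_n(X_n')$ then have the coordinates of the exact gradients. Hence

$$\|\bar g_n\|^2=\mathfrak g_n\le\Lambda^2,\qquad X_n'=\sum_{j<n}\bar h_{nj}\bar g_j,$$

where $\bar h_{nj}$ are the limiting prefactors. By (8), both $|f(X_n')-\mathfrak f_n|$ and $\|\nabla f(X_n')-\bar g_n\|$ are at most $(n+1)^2\theta$.

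Now run the actual algorithm on the same $f$, and put

$$a_n=\max_{j\le n}\bigl(|f(X_j)-\mathfrak f_j|+\|g_j-\bar g_j\|\bigr).$$

While $a_{n-1}\le1$, regularity gives $\|X_n-X_n'\|\le C_H\sum_{j<n}a_j$. While this is at most one, Lemma 10 for the auxiliary rule gives

$$a_n\le C_H\sum_{j<n}a_j+2(n+1)^2\theta .$$

Thus $a_n\le C_H^{n+1}\theta$ after enlarging $C_H$. Since $\mathbb E\theta\le C/\sqrt N$, both conditions persist and $a_n\to0$ in probability for $n\le c_H\log N$, if $c_H$ is small. ∎

## Appendix B. A modified energy for slow runs

*Proof of Lemma 16.* Put

$$s=\eta^{1/40},\qquad w_m=V_m/s,\qquad U=\eta s^{-2}f,\qquad a_m=\nabla U(X_m).$$

For small $\eta$, the derivatives of $U$ of orders $0,\dots,200$ are at most $s$ on the unit balls around the iterates. The step from $\zeta_m=(X_m,w_{m-1})$ to $\zeta_{m+1}$ consists of the friction $(x,w)\mapsto(x,\beta w)$ followed by $\Phi_s$, where

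$$\Phi_t(x,w)=\bigl(x+tw-t^2\nabla U(x),\ w-t\nabla U(x)\bigr)$$

is the symplectic Euler map.

We use the following consequence of the Baker–Campbell–Hausdorff formula (Hairer et al., 2006, Chapter IX). There are universal linear combinations $H_1,H_2,\dots$ of iterated Poisson brackets of $\|w\|^2/2$ and $U(x)$, with $j$ brackets in each term of $H_j$, such that

$$H^{(t)}=\tfrac12\|w\|^2+U+\sum_{j=1}^{80}t^jH_j$$

satisfies $H^{(t)}(\Phi_t\zeta)-H^{(t)}(\zeta)=O(t^{82})$ as $t\to0$, for each $\zeta$.

We need this with dimension-free constants and a relative error. Let $\rho(\zeta)=\|w\|+\|\nabla U(x)\|$. Consider the region where $\|w\|\le3$ and $x$ is within distance one of an iterate. A Poisson bracket is an inner product of two gradients, one of them rotated. So the product rule bounds the operator norms of the derivatives of $H_1,\dots,H_{80}$, up to order $82$, by an absolute constant. It also gives

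$$\|\nabla\{F,F'\}\|\le\|\nabla^2F\|\,\|\nabla F'\|+\|\nabla^2F'\|\,\|\nabla F\| .$$

By induction on the number of brackets, $\|\nabla H_j\|\le C\rho$.

For $\zeta=(X_m,w)$ with $\|w\|\le2$ and $t\in[0,s]$, write

$$H^{(t)}(\Phi_t\zeta)-H^{(t)}(\zeta)=\int_0^1\bigl\langle\nabla H^{(t)}(\zeta+t'(\Phi_t\zeta-\zeta)),\ \Phi_t\zeta-\zeta\bigr\rangle\,dt' .$$

Both factors, and their first $81$ derivatives in $t$, are bounded by $C\rho(\zeta)$. Taylor's theorem therefore bounds the left side at $t=s$ by $Cs^{81}\rho^2=Cs\eta^2\rho^2$.

The friction step lowers $\|w\|^2/2$ by at least $\gamma\eta^2\|w\|^2/2$. It changes the other terms of $H^{(s)}$ by at most $Cs\eta^2\rho^2$. Thus, while $\|w_{m-1}\|\le2$,

$$H^{(s)}(\zeta_{m+1})-H^{(s)}(\zeta_m)\le\eta^2\Bigl(-\tfrac\gamma2\|w_{m-1}\|^2+Cs\bigl(\|w_{m-1}\|^2+\|a_m\|^2\bigr)\Bigr). \tag{20}$$

To control the gradients, use $sa_m=\beta w_{m-1}-w_m$ to write

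$$s\|a_m\|^2=\langle a_m-a_{m-1},w_{m-1}\rangle+\langle a_{m-1},w_{m-1}\rangle-\langle a_m,w_m\rangle-(1-\beta)\langle a_m,w_{m-1}\rangle .$$

The first term is at most $s\|w_{m-1}\|^2$. The next two telescope. The last is at most $\frac s2(\|a_m\|^2+\|w_{m-1}\|^2)$.

Suppose $\|w_m\|\le2$ for $m_0\le m<n$, where $n\le n_*$. Then $\|w_n\|\le3$, and summing gives

$$\sum_{m_0<m\le n}\|a_m\|^2\le3\sum_{m_0\le m<n}\|w_m\|^2+C/s. \tag{21}$$

Now sum (20) and insert (21). Since $H^{(s)}=\|w\|^2/2+O(s)$ and $\|w_{m_0}\|\le1$,

$$\tfrac12\|w_n\|^2+\tfrac\gamma4\eta^2\sum_{m_0\le m<n}\|w_m\|^2\le\tfrac12+Cs\le1 .$$

In particular $\|w_n\|\le2$, so by induction this holds for all $n\le n_*$. It follows that $u_m\le4s^2$ and $\sum u_m\le4s^2/(\gamma\eta^2)\le\eta^{-2}$. The bound on the gradients follows from (21). ∎

## Appendix C. A technical result

**Lemma 18 (Conditioning along a path).** Let $a>0$ and $L_0\ge1$. Suppose the points $x_0,\dots,x_m$ satisfy $\|x_i-x_j\|^2\ge a$ for $i\ne j$, and $\|x_i-x_j\|^2\ge100|i-j|$ for $|i-j|\ge L_0$. Then for all real $c_j$,

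$$\max_j|c_j|\le C(a,L_0)\Bigl\|\sum_jc_jk_{x_j}\Bigr\|_{\mathcal H},$$

with a constant that depends on neither $m$ nor the dimension.

*Proof.* Choose an integer $J\ge L_0$ with $2L_0a^{-1/2}+0.4\sqrt J\le\sqrt J$. Then for every $i$,

$$\sum_{0<|j-i|\le J}\|x_j-x_i\|^{-1}\le\sqrt J .$$

Let $i$ maximize $|c_i|$, and define

$$p(y)=k(y,x_i)\prod_{0<|j-i|\le J}\Bigl(1-\frac{\langle y-x_i,x_j-x_i\rangle}{\|x_j-x_i\|^2}\Bigr).$$

Then $p(x_i)=1$, and $p(x_j)=0$ for $0<|j-i|\le J$. For $|j-i|>J$, the distance $d=\|x_j-x_i\|$ is at least $10\sqrt J$. Hence

$$|p(x_j)|\le e^{-d^2/2+d\sqrt J}\le e^{-0.4d^2}\le e^{-40|j-i|}.$$

It follows that

$$\Bigl|\Bigl\langle p,\sum_jc_jk_{x_j}\Bigr\rangle_{\mathcal H}\Bigr|=\Bigl|\sum_jc_jp(x_j)\Bigr|\ge\frac{|c_i|}2 .$$

A product of $k_x$ with $q$ linear forms $\langle\cdot-x,w_l\rangle$ has norm at most $\sqrt{q!}\prod_l\|w_l\|$ in $\mathcal H$. Expanding the at most $2J$ factors of $p$ gives $\|p\|_{\mathcal H}\le C(a,L_0)$. The claim follows from Cauchy–Schwarz. ∎
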